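# Gaussian Tail and Joint Approximations for Shrinkage Directed Information, Uniformly in Codebook Size and Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Hero and Savarese showed that the shrinkage plug-in estimator of directed information (DI) is asymptotically Gaussian when the codebook and the number of frames are fixed. We prove finite-sample results for all finite codebooks, numbers of frames and joint distributions. The data are $n$ i.i.d. realizations, and the shrinkage coefficient $\lambda<1$ and its target are deterministic. Standardize the estimator by its exact mean and standard deviation $s>0$, and put $\varepsilon=(\ln n)/(ns)$. The Gaussian approximation to either tail at level $x\ge0$ then has *relative* error $O((1+x^3)\varepsilon)$ whenever this quantity is small. The constants are absolute, and the order is optimal in the worst case. We also prove a joint Gaussian approximation over rectangles for $d$ such estimators, with error depending on $d$ only through a power of $\ln d$. When conditional symbol probabilities are bounded below, a variance bound makes both results effective even if the histogram has arbitrarily more cells than samples.

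**Index Terms**—Directed information, high dimensional central limit theorem, moderate deviations, shrinkage, Stein's method.

## I. INTRODUCTION

Directed information [2] measures how much the past and present of one sequence help to predict another. Chen, Hero and Savarese [1] use it to compare audio and video streams. Their method, SODA, estimates the DI from a joint histogram shrunk towards a target, following the entropy estimator of Hausser and Strimmer [3]. Their distributional result [1, Proposition 2] states that the estimator is asymptotically Gaussian, and they use it to compute p-values.

That result comes from the delta method in fixed dimension, which leaves three gaps. First, two sequences of $M$ frames over $p$ codewords give $p^{2M}$ cells, and SODA is intended for $n\ll p^{2M}$. Second, multiple testing uses very small p-values, about which an additive approximation says little. Third, activities are localized by maximizing the DI over many time shifts, which requires the joint law of many dependent estimates.

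This paper addresses all three for i.i.d. realizations and deterministic shrinkage. Let $W$ be the estimator standardized by its exact mean and standard deviation $s>0$, and let $\varepsilon=(\ln n)/(ns)$. Specifically, we show the following.

1) For $x\ge0$ with $(1+x^3)\varepsilon\le c_0$,
$$\left|\frac{P(\pm W>x)}{1-\Phi(x)}-1\right|\le C(1+x^3)\varepsilon .$$
Although the DI is a signed sum of $2M+1$ entropies, the constants do not depend on $M$. Nor do they depend on the codebooks, the distribution or the shrinkage.

2) Any $d$ such estimators computed from the same sample are jointly Gaussian over rectangles, up to error $C(\varepsilon\ln n\,\ln^{7/2}(2d))^{1/4}$. Here $\varepsilon$ is the largest of the individual values.

3) Suppose that both codebooks have size $p$, all conditional symbol probabilities are at least $\gamma/p$, and $\lambda\le1/2$. If $n\ge p$, then $\varepsilon\le C\gamma^{-4}n^{-1/4}\ln n$ for every $M\ge1+\gamma^{-1}\ln n$, whether or not the DI vanishes.

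The formal statements are in Appendix A and the proofs are in Appendix B.

## II. RELATED WORK

Jiao *et al.* [4] construct consistent estimators of the DI rate. Kontoyiannis and Skoularidou [5] obtain Gaussian and chi-square limits for the plug-in estimator for Markov chains with fixed alphabet and order. Santana and Ferreira [6] study concentration of plug-in transfer entropy with logarithmically growing blocks. These papers observe one dependent trajectory. We use the i.i.d. model of [1], so our results do not contain theirs.

Morris [7] and Paninski [8] prove central limit theorems for additive functions of one histogram with a growing number of cells. Recently, Yu and Miao [9] obtained Berry–Esseen bounds of order $n^{-\delta/2}$, $\delta<1/2$, for plug-in entropy centered at its true value, for a fixed nonuniform distribution under tail conditions. For general functions of independent variables, Maurer and Pontil [11] apply Chatterjee's method [10] under a worst-case bound on second differences. Their bound is uninformative for sparse histograms, where two points in a rare cell interact strongly. Unlike these works, we control relative tail errors and joint laws, and we do not need the estimator to be approximately linear.

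Several ideas in the proofs are borrowed. A martingale covariance identity is used within Stein's method by Dung [12]. The monotonicity argument for the Stein remainder is due to Shao and Zhang [13], in the form given by Zhang [14]. Stein's method was applied to relative tail errors in [15], [16], and moments of order $x^2$ are used for this purpose in [17]. The smoothing in the joint approximation is that of Chernozhukov, Chetverikov and Kato [18]; see [19] for martingales. Lemma 1 uses classical two-sample symmetrization.

The new ingredients are a bound on the interaction between sample points that is free of $M$ (Lemma 1), moment bounds in terms of the true variance (Lemma 2), and the variance lower bound.

## III. PROBLEM FORMULATION

Let $Z=(X_1,Y_1,\dots,X_M,Y_M)$ have an arbitrary law $\theta$ on the finite set $\Omega=(\mathcal X\times\mathcal Y)^M$. The DI is
$$DI(\theta)=\sum_{m=1}^M I(X^{(m)};Y_m\mid Y^{(m-1)})=H(Y^{(M)})-\sum_{m=1}^M H(Y_m\mid X^{(m)},Y^{(m-1)}).$$

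For $0\le l\le2M$, let $\Pi_l$ partition $\Omega$ by the first $l$ coordinates. Its members are the *prefix cells* of level $l$, and together they form a tree with root $\Omega$. Let $\Pi_Y$ partition $\Omega$ into *output cells* by the value of $Y^{(M)}$. Write $c_l(z)$ and $c_Y(z)$ for the cells containing $z$, and $z\wedge w$ for the smallest prefix cell containing both $z$ and $w$.

With $\varphi(x)=x\ln x$ and $\varphi(0)=0$, define for a nonnegative measure $\rho$
$$F(\rho)=\sum_{l=1}^{2M}(-1)^l\sum_{c\in\Pi_l}\varphi(\rho(c))-\sum_{c\in\Pi_Y}\varphi(\rho(c)).\tag{1}$$
Then $DI(\theta)=F(\theta)$.

Let $N$ be the histogram of $n\ge2$ i.i.d. realizations $Z_1,\dots,Z_n$. Fix a target distribution $t$ and a coefficient $\lambda\in[0,1)$. The shrinkage estimator is
$$\widehat{DI}^\lambda=DI(\hat\theta^\lambda),\qquad \hat\theta^\lambda=\lambda t+(1-\lambda)N/n .$$
Put $\bar n=n/(1-\lambda)$, $\alpha=\lambda\bar n t$ and $\nu=n\theta+\alpha$. Then $\hat\theta^\lambda=(N+\alpha)/\bar n$, and
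$$G:=F(N+\alpha)=\bar n\,\widehat{DI}^\lambda-\varphi(\bar n).\tag{2}$$

Let $s^2=\operatorname{Var}(\widehat{DI}^\lambda)$. When $s>0$, set
$$W=\frac{\widehat{DI}^\lambda-E\widehat{DI}^\lambda}{s},\qquad\varepsilon=\frac{\ln n}{ns}.\tag{3}$$

Throughout, $\bar\Phi=1-\Phi$ is the standard Gaussian tail and $\|\cdot\|_q$ is the $L^q$ norm. The symbols $C$ and $c_0$ denote positive absolute constants whose values may change.

## IV. P-VALUES FOR PAIRWISE AND LOCAL DI

By Proposition 1, the Gaussian p-value $\bar\Phi(x)$ is correct to a factor $1+o(1)$ when $\varepsilon\to0$ and $x=o(\varepsilon^{-1/3})$. This covers p-values as small as $\exp(-o(\varepsilon^{-2/3}))$.

For local DI, let $W_1,\dots,W_d$ be the standardized estimates for a fixed list of shifts, windows, directions and shrinkage coefficients. Proposition 2 approximates the law of their maximum, and of the maximum of the unstandardized estimates, since both involve only rectangles.

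It also allows selection from the list. Let $\mathcal N$ be a centered Gaussian vector with the covariance of $(W_a)$. For every data-dependent index $\hat a$,
$$P(|W_{\hat a}|>x)\le P\Big(\max_a|\mathcal N_a|>x\Big)+C\big(\varepsilon\ln n\,\ln^{7/2}(2d)\big)^{1/4}.$$
In particular, $\lambda$ may be tuned by any rule over a fixed finite grid.

These statements use the exact means and covariances, which are determined under a specified null law. We do not treat their estimation under a composite null. In sparse regimes the mean can also be far from $DI(\theta)$. No estimator avoids a large error there in general: for $M=1$ and $X_1=Y_1$ the DI is an entropy, whose uniformly consistent estimation requires $n\gg p/\ln p$ [21].

## V. EXAMPLES

### A. Fixed Dimension

Fix $\theta$, $t$ and $\lambda$, and suppose that the delta-method variance $\tau^2$ of Proposition 4 is positive. Then $\varepsilon=O(n^{-1/2}\ln n)$, and Propositions 1 and 4 give
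$$\sqrt n\,\big(\widehat{DI}^\lambda-DI(\lambda t+(1-\lambda)\theta)\big)\Rightarrow\mathcal N(0,\tau^2).$$
This recovers the asymptotic normality in [1].

### B. Long Sequences and Large Codebooks

Assume the conditions of Proposition 3 with $\gamma$ fixed. They allow $DI(\theta)=0$, for example under the uniform law. If $n\ge p$ and $M\ge1+\gamma^{-1}\ln n$, then
$$\varepsilon\le\frac{C\gamma^{-4}\ln n}{\sqrt{\max(p,n/p)}}\le C\gamma^{-4}n^{-1/4}\ln n .$$
There is no upper limit on $M$. For fixed $p$, tails are accurate for $x=o((\sqrt n/\ln n)^{1/3})$, and the joint approximation holds for $\ln d=O(n^a)$ with any $a<1/7$.

If instead $p\ge n$, then $\varepsilon\le C\gamma^{-4}\sqrt p\,(\ln n)/n$ for every $M$. In that range the estimator is asymptotically Gaussian once $n/\ln n\gg\sqrt p$.

### C. Optimality of the Tail Bound

Take $M=1$, $\lambda=0$ and $X_1=Y_1\sim\text{Bernoulli}(\mu/n)$, where $\mu$ is a positive integer. If $J$ is the number of ones, then $|n\widehat{DI}^0-J\ln n|\le J^2+J$. Hence, as $n\to\infty$, we have $\varepsilon\to\mu^{-1/2}$, and $W$ converges in law to a standardized Poisson($\mu$) variable $W_\mu$.

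This limit is not Gaussian, so $\ln n$ in (3) cannot be replaced by $o(\ln n)$. It has an atom of order $\mu^{-1/2}$ at zero, so the order $\varepsilon$ is attained near the center. Finally, Cramér's theorem [22, Ch. VIII] gives, as $\mu\to\infty$ and uniformly for $0\le x\le\mu^{1/6}$,
$$\frac{P(W_\mu>x)}{\bar\Phi(x)}=\exp\Big(\frac{x^3}{6\sqrt\mu}\Big)\Big(1+O\Big(\frac{1+x}{\sqrt\mu}\Big)\Big).$$
Thus the order $x^3\varepsilon$ is attained, and the range $x=o(\varepsilon^{-1/3})$ of vanishing relative error cannot be enlarged.

## VI. CONCLUSION

For i.i.d. realizations and deterministic shrinkage, the single quantity $(\ln n)/(ns)$ controls the relative error of Gaussian tails for the standardized DI estimator, whatever the codebooks and the number of frames. A joint approximation covers maximization over many shifts and shrinkage levels. The tail bound has optimal order in the worst case. We make no such claim for the exponents in the joint bound.

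## APPENDIX A
## TAILS, JOINT LAW, BIAS AND VARIANCE

*Proposition 1:* For all finite $\mathcal X,\mathcal Y$, all $M\ge1$, $n\ge2$, and all $\theta,t$ and $\lambda\in[0,1)$ with $s>0$,
$$\left|\frac{P(\pm W>x)}{\bar\Phi(x)}-1\right|\le C(1+x^3)\varepsilon\qquad\text{if } x\ge0\text{ and }(1+x^3)\varepsilon\le c_0 .\tag{4}$$
Moreover, $\sup_x|P(W\le x)-\Phi(x)|\le C\varepsilon$.

*Proposition 2:* Let $Z_1,\dots,Z_n$, $n\ge2$, be i.i.d. on a finite set. For each $a=1,\dots,d$, apply a fixed map that turns each realization into a pair of sequences, and form the estimator of Section III. The map, codebooks, length, target and coefficient may depend on $a$. Suppose that every standard deviation $s_a$ is positive, and put $\varepsilon=(\ln n)/(n\min_as_a)$. Let $\mathbf W$ be the vector of standardized estimators, and let $\mathcal N$ be centered Gaussian with the same covariance, possibly singular. Then every product $\mathcal R$ of closed intervals, bounded or not, satisfies
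$$|P(\mathbf W\in\mathcal R)-P(\mathcal N\in\mathcal R)|\le C\big(\varepsilon\ln n\,\ln^{7/2}(2d)\big)^{1/4}.\tag{5}$$

*Proposition 3:* Let $|\mathcal X|=|\mathcal Y|=p\ge2$, $\lambda\le1/2$ and $0<\gamma\le1$. Suppose that each coordinate of $Z$, given the preceding ones, takes each of its values with probability at least $\gamma/p$. Then, for every target $t$,
$$(ns)^2\ge c_0\gamma^8\min\Big\{\frac{n^2}{p},\ \max\Big(p,\frac np\Big),\ p\,e^{\gamma(M-1)}\Big\}.\tag{6}$$

*Proposition 4:* Let $\theta$ be arbitrary with support of size $K$, and let $\theta^\lambda=\lambda t+(1-\lambda)\theta$. On the support of $\theta^\lambda$ define
$$\iota(z)=\sum_{l=1}^{2M}(-1)^l\ln\theta^\lambda(c_l(z))-\ln\theta^\lambda(c_Y(z)),$$
and put $\tau^2=(1-\lambda)^2\operatorname{Var}_\theta\iota(Z)$. Then
$$|E\widehat{DI}^\lambda-DI(\theta^\lambda)|+|s-\tau/\sqrt n|\le CK/n .$$

*Remark:* Proposition 4 is elementary and only links (3) to the normalization of [1]. Propositions 1 and 2 need neither $\tau>0$ nor a bound on $K$.

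## APPENDIX B
## DERIVATION OF THE PROPOSITIONS

We first bound the first and second differences of the estimator. We then turn these bounds into moment estimates, from which Propositions 1 and 2 follow.

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample. A superscript $i$ means that $Z_i$ is replaced by $Z_i'$. For a function $G$ of the sample, write
$$\Delta_i=G-G^i,\qquad\Delta_{ij}=G-G^i-G^j+G^{ij}\quad(i\ne j).$$
Let $E_j=E[\,\cdot\mid Z_1,\dots,Z_j]$.

Besides Doob's maximal inequality, we use two published inequalities, valid for $q\ge2$. Martingale differences $m_j$ satisfy [23, Theorem 4.1]
$$\Big\|\sum_jm_j\Big\|_q\le C\sqrt q\,\Big\|\sum_jE_{j-1}m_j^2\Big\|_{q/2}^{1/2}+Cq\,\Big\|\max_j|m_j|\Big\|_q.\tag{7}$$
If $v$ and $b$ are functions of the sample with $(v-v^i)_+\le b$ for all $i$, then [24, Theorems 2 and 4]
$$\|v-Ev\|_q\le C\sqrt q\,\Big\|\sum_iE_n(v-v^i)_+^2\Big\|_{q/2}^{1/2}+Cq\|b\|_q.\tag{8}$$

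### A. Differences of the Estimator

Let $\kappa\ge0$ be a symmetric kernel on $\Omega\times\Omega$ that is a function of the histogram $N$. With $\psi(x)=(x^2-1)_+$, define
$$A_{ij}=\kappa(Z_i,Z_j)+\kappa(Z_i',Z_j)+\kappa(Z_i,Z_j')+\kappa(Z_i',Z_j'),$$
$$r(z)=\sum_{k=1}^n[\kappa(z,Z_k)+\kappa(z,Z_k')],\qquad r^*=\max_zr(z),$$
$$R_i=\sum_{j=1}^nA_{ij}=r(Z_i)+r(Z_i'),\qquad\Xi=\sum_{i=1}^n\psi(R_i).$$

Call a symmetric function $G$ of the sample *$B$-regular* if some such kernel has the following properties.

- **(R1)** $|\Delta_i|\le B$ and $|\Delta_{ij}|\le BA_{ij}$.
- **(R2)** Replacing one sample point changes each value of $\kappa$ by at most a factor of 2.
- **(R3)** $\|r^*\|_q\le C_0q$ and $\|\Xi\|_q\le C_0q^3/\ln n$ for all $q\ge1$.

Here $C_0$ is the absolute constant produced in Lemma 1.

If each $G_a$ is $B_a$-regular, then $\sum_ax_aG_a$ is $\sum_a|x_a|B_a$-regular. To see this, average the kernels with weights proportional to $|x_a|B_a$ and use the convexity of $\psi$.

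*Lemma 1:* The statistic $G$ in (2) is $(C\ln\bar n)$-regular. Consequently $W$ is $(C\varepsilon)$-regular.

*Proof:* Let $\varphi_1(x)=\varphi(x+1)-\varphi(x)$ and $\varphi_2(x)=\varphi_1(x+1)-\varphi_1(x)$. The function $\varphi_1$ is increasing, with $0\le\varphi_1(x)\le1+\ln(1+x)$. The function $\varphi_2$ is decreasing, and
$$\frac1{1+x}\le\varphi_2(x)=\int_0^1\!\!\int_0^1\frac{du\,dv}{x+u+v}\le\frac2{1+x}.\tag{9}$$
The lower bound is Jensen's inequality. For the upper bound, $(1+x)/(x+u+v)\le\max\{1,1/(u+v)\}$, and the right side integrates to $3/2$.

An alternating sum of a monotone nonnegative sequence is at most its largest term in absolute value. We use this fact twice.

Let $e_z$ be the unit mass at $z$. If $\rho(\Omega)=\bar n-1$, then
$$F(\rho+e_z)-F(\rho)=\sum_{l=1}^{2M}(-1)^l\varphi_1(\rho(c_l(z)))-\varphi_1(\rho(c_Y(z)))$$
has absolute value at most $2(1+\ln\bar n)$, because the cells $c_l(z)$ are nested. Thus $|\Delta_i|\le4(1+\ln\bar n)$.

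The mixed difference $F(\rho+e_z+e_w)-F(\rho+e_z)-F(\rho+e_w)+F(\rho)$ equals
$$H_\rho(z,w)=\sum_{l\ge1:\,w\in c_l(z)}(-1)^l\varphi_2(\rho(c_l(z)))-\mathbf 1\{w\in c_Y(z)\}\,\varphi_2(\rho(c_Y(z))).\tag{10}$$
The alternating sum is at most $\varphi_2(\rho(z\wedge w))$ in absolute value.

Set $b_n=16\ln(4n)$ and $L=2(8+4\ln(2n)+2b_n)$, so that $L\asymp\ln n$. Define
$$\kappa(z,w)=\frac1L\left[\frac1{1+N(z\wedge w)}+\frac{\mathbf 1\{w\in c_Y(z)\}}{1+N(c_Y(z))}\right].$$
This kernel satisfies (R2). For $\rho=\alpha+\sum_{k\ne i,j}e_{Z_k}$ we have $1+\rho(c)\ge(1+N(c))/3$, and
$$\Delta_{ij}=H_\rho(Z_i,Z_j)-H_\rho(Z_i',Z_j)-H_\rho(Z_i,Z_j')+H_\rho(Z_i',Z_j').$$
Hence $|\Delta_{ij}|\le6LA_{ij}$, which proves (R1).

For (R3), pool the $2n$ points and let $\bar N$ be their histogram. Call a set $c$ *deficient* if $N(c)<\bar N(c)/4$. Let $S_1$ be the number of pooled points that lie in a deficient prefix cell with $\bar N(c)\ge b_n$. Define $S_2$ in the same way for output cells, and put $S=S_1+S_2$.

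Fix $z$, and order the pooled points $w$ so that the cells $z\wedge w$ increase. The $k$th point has $\bar N(z\wedge w)\ge k$. The points for which $z\wedge w$ is not deficient therefore contribute at most $4(1+\ln(2n))$ to $\sum_w1/(1+N(z\wedge w))$. The remaining points lie in the largest deficient prefix cell containing $z$, so they contribute at most $b_n+S_1$. Similarly, the output term contributes at most $4+b_n+S_2$. Thus
$$r(z)\le\tfrac12+S/L .$$
The term $S/L$ is absent unless $z$ lies in a deficient cell with $\bar N(c)\ge b_n$. Hence $R_i\le1$ for all but at most $S$ indices, and $R_i\le1+2S/L$ for all indices. It follows that
$$r^*\le1+S,\qquad\Xi\le8S^3/L.\tag{11}$$

To bound $S$, first draw $n$ pairs of points, and then let independent fair coins decide which member of each pair is unprimed. Condition on the pairs. In a fixed set of $k$ pooled points, the number of unprimed points has mean $k/2$ and is a constant plus at most $k$ independent Bernoulli variables. By Hoeffding's inequality, the set is deficient with probability at most $e^{-k/8}$.

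Any two traces of prefix cells on the $2n$ labeled points are nested or disjoint, so there are at most $4n$ distinct nonempty traces. The set counted by $S_1$ is a disjoint union of deficient traces of size at least $b_n$. It is therefore empty or deficient. Summing over all families of disjoint traces of size at least $b_n$, with $k$ the total size of the family, gives
$$Ee^{S_1/16}\le E\sum_{\text{families}}e^{k/16}e^{-k/8}\le(1+e^{-b_n/16})^{4n}\le e .$$
The same argument applies to $S_2$. Hence $\|S\|_q\le Cq$, and (11) gives (R3).

Finally, $W=(G-EG)/(\bar ns)$ and $(\ln\bar n)/\bar n\le(1+\ln n)/n$, which gives the claim for $W$. ∎

### B. Moment Estimates

Let $G$ be any $B$-regular statistic, with variance $\sigma^2$. Put
$$\delta_j=E[\Delta_j\mid Z_1,\dots,Z_j,Z_j'],\qquad v_j=E_{j-1}\delta_j^2,\qquad n_j=n-j+1,$$
$$T=\sum_iE_n[\delta_i\Delta_i],\qquad T^*=\sum_iE_n[|\delta_i|\Delta_i].$$
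Given $Z_1,\dots,Z_{j-1}$, the variable $\delta_j$ is the difference of two independent copies of the martingale increment $E_jG-E_{j-1}G$. Consequently $\sum_jEv_j=2\sigma^2$ and $E_{j-1}[|\delta_j|\delta_j]=0$. Also $|\delta_j|\le B$ by (R1).

*Lemma 2:* For $q\ge2$, let $D_q=\sqrt q\,B\sigma+q^2B^2$. Then
$$Ev_j\le\frac{2\sigma^2}{n_j},\qquad\|v_j-Ev_j\|_q\le\frac{CD_q}{\sqrt{n\,n_j}},\tag{12}$$
$$\|T-2\sigma^2\|_q+\|T^*\|_q\le CD_q.\tag{13}$$

*Proof:* By symmetry of $G$, the variable $\delta_j$ has the law of $E[\Delta_n\mid Z_1,\dots,Z_{j-1},Z_n,Z_n']$. Hence $Ev_j$ is nondecreasing in $j$, which gives the first bound in (12).

We will use the inequalities $x\le1+\psi(x)$ for $x\ge0$, and $x^2\le\frac43\psi(x)$ for $x\ge2$. Exchangeability of the pairs $(Z_k,Z_k')$ with $k\ge j$ gives
$$E_{j-1}\psi(R_j)\le E_{j-1}\Xi/n_j.\tag{14}$$

*Step 1: one interaction.* Fix $i<j$ and write $\tilde E=E[\,\cdot\mid Z_1,\dots,Z_{j-1},Z_i']$. Let $\bar\kappa(z)=\sum_w\theta(w)\kappa(z,w)$. Exchange $Z_j$ and $Z_j'$ in the two terms of $A_{ij}$ that have $Z_j$ as an argument. By (R2),
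$$\tilde EA_{ij}\le3\tilde E[\bar\kappa(Z_i)+\bar\kappa(Z_i')].$$
Each $Z_k'$ with $k\ne i$ is independent of the sample and of $Z_i'$. So $(n-1)\tilde E[\bar\kappa(Z_i)+\bar\kappa(Z_i')]\le\tilde ER_i$. Also $n\max_z\bar\kappa(z)\le E_nr^*$. Therefore
$$\tilde EA_{ij}\le\frac6n\min\{\tilde ER_i,\ E_{j-1}r^*\}.\tag{15}$$

*Step 2: proof of (12).* The variable $v_j$ depends only on the $Z_i$ with $i<j$. For such $i$,
$$\delta_j-\delta_j^i=E[\Delta_{ij}\mid Z_1,\dots,Z_j,Z_i',Z_j'].$$
Since $x^2-y^2\le2x(x-y)$,
$$v_j-v_j^i\le2\tilde E[\delta_j\Delta_{ij}]\le2B\tilde E[|\delta_j|A_{ij}].$$
By (15), this is at most $12B^2E_{j-1}r^*/n$, whose $L^q$ norm is at most $CqB^2/n$.

The Cauchy–Schwarz inequality also gives
$$(v_j-v_j^i)_+^2\le4B^2\,\tilde EA_{ij}\;\tilde E[\delta_j^2A_{ij}].$$
If $\tilde ER_i\le2$, use $\tilde EA_{ij}\le12/n$. Otherwise use $|\delta_j|\le B$, (15) and Jensen's inequality for $\psi$. In both cases,
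$$(v_j-v_j^i)_+^2\le\frac{CB^2}n\tilde E[\delta_j^2A_{ij}]+\frac{CB^4}{n^2}\tilde E\psi(R_i).$$
Average over $Z_i'$ and sum over $i<j$. Since $\delta_j^2R_j\le\delta_j^2+B^2\psi(R_j)$, (14) yields
$$\sum_iE_n(v_j-v_j^i)_+^2\le\frac{CB^2}nv_j+\frac{CB^4}{n\,n_j}E_{j-1}\Xi .$$

Let $y=\|v_j-Ev_j\|_q$. By (8) and (R3),
$$y\le C\sqrt q\,B\sqrt{\frac{Ev_j+y}n}+\frac{Cq^2B^2}{\sqrt{n\,n_j}}.$$
The part of the right side involving $y$ is at most $y/2+CqB^2/n$. Absorbing it and using $Ev_j\le2\sigma^2/n_j$ proves (12).

Since $\sum_j(nn_j)^{-1/2}\le2$, the sum $U=\sum_jv_j$ satisfies
$$\|U-2\sigma^2\|_q\le CD_q,\qquad\|U\|_q\le C(\sigma+qB)^2.\tag{16}$$

*Step 3: proof of (13).* Take either $a_i=\delta_i$ for all $i$, or $a_i=|\delta_i|$ for all $i$. For $j>i$, replacing $Z_j$ by $Z_j'$ turns $a_i\Delta_i$ into $a_i(\Delta_i-\Delta_{ij})$. Hence $(E_j-E_{j-1})[a_i\Delta_i]=E_j[a_i\Delta_{ij}]$, and
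$$\sum_iE_n[a_i\Delta_i]=\sum_iE_{i-1}[a_i\delta_i]+\sum_i(E_i-E_{i-1})[a_i\delta_i]+\sum_jm_j,\tag{17}$$
where $m_j=E_j\sum_{i<j}a_i\Delta_{ij}$ are martingale differences.

The first sum on the right is $U$ or $0$, according to the choice of $a_i$.

The second sum is a martingale with increments bounded by $2B^2$ and total conditional variance at most $B^2U$. By (7) and (16), its $L^q$ norm is at most $CD_q$. In particular, $V=\sum_iE_i\delta_i^2$ satisfies $\|V\|_q\le C(\sigma+qB)^2$.

For the third sum, separate the cases $R_j\le2$ and $R_j>2$ to get
$$\Big(\sum_{i<j}|\delta_i|A_{ij}\Big)^2\le2\sum_{i<j}\delta_i^2A_{ij}+\tfrac43B^2\psi(R_j).$$
The variable $\delta_i$ is measurable for the conditioning in $\tilde E$, so (15) gives
$$E_{j-1}[\delta_i^2A_{ij}]\le\frac6nE_{j-1}[\delta_i^2R_i]\le\frac6n\big(E_i\delta_i^2+B^2E_{j-1}\psi(R_i)\big).$$
Together with (14), these bounds imply
$$\sum_jE_{j-1}m_j^2\le12B^2V+CB^4(\ln n)\max_jE_{j-1}\Xi .$$
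Also $|m_j|\le2B^2E_jr^*$. Now (7), Doob's inequality and (R3) give
$$\Big\|\sum_jm_j\Big\|_q\le C\sqrt q\,\big(B(\sigma+qB)+B^2q^{3/2}\big)+Cq^2B^2\le CD_q .$$
Substituting the three estimates in (17) proves (13). ∎

### C. Proof for Proposition 1

Apply Lemma 2 to $W$, so that $\sigma=1$ and $B=C\varepsilon$. The variable $\Gamma=|1-T/2|+|T^*|$ then satisfies
$$\|\Gamma\|_q\le C(\sqrt q\,\varepsilon+q^2\varepsilon^2),\qquad q\ge2.\tag{18}$$

Fix $x\ge0$ and let $f(w)=\sqrt{2\pi}\,e^{w^2/2}\,\Phi(\min(w,x))\,\bar\Phi(\max(w,x))$. This function solves Stein's equation
$$f'(w)-wf(w)=\bar\Phi(x)-\mathbf 1\{w>x\},$$
which we also use to define $f'(x)$. The function $wf(w)$ is increasing [25, Lemma 2.3], with limits $-\bar\Phi(x)$ and $\Phi(x)$. Hence
$$h(w)=wf(w)+\bar\Phi(x)+\mathbf 1\{w>x\}$$
is nondecreasing. It satisfies $|f'|\le h\le2$ and $|f'(u)-f'(w)|\le|h(u)-h(w)|$.

Exchanging $Z_i$ and $Z_i'$ exchanges $W$ and $W^i$ and changes the signs of $\delta_i$ and $\Delta_i$. Since $W=\sum_iE_n\delta_i$,
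$$E[Wf(W)]=\tfrac12\sum_iE[\delta_i(f(W)-f(W^i))].$$
By monotonicity of $h$,
$$|f(W)-f(W^i)-\Delta_if'(W)|\le\Delta_i(h(W)-h(W^i)).$$
The same exchange shows that $\frac12\sum_iE[|\delta_i|\Delta_i(h(W)-h(W^i))]=E[T^*h(W)]$. Therefore
$$|P(W>x)-\bar\Phi(x)|\le E[\Gamma h(W)].\tag{19}$$

The argument applies equally to $-W$. Using $h\le2$ and $q=2$ gives the uniform bound $C\varepsilon$, which is trivial when $\varepsilon>1$.

For (4), fix $x_0\ge0$ with $(1+x_0^3)\varepsilon\le c_0\le1$, and define the finite number
$$\varrho=\max\Big\{1,\ \sup_{0\le y\le x_0}\frac{P(W>y)}{\bar\Phi(y)}\Big\}.$$
Let $0\le x\le x_0$. Put $\tilde h(w)=h(w_+)$ for $w\le x$ and $\tilde h(w)=2$ for $w>x$. Then $\tilde h\ge h$, and $\tilde h$ is a nonnegative constant plus a positive mixture of the indicators $\mathbf 1\{w>y\}$ with $0\le y\le x$. So $E\tilde h(W)$ is at most $\varrho$ times the standard Gaussian expectation of $\tilde h$.

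For $w\le x$ we have $\tilde h(w)\le\bar\Phi(x)(1+\sqrt{2\pi}\,w_+e^{w^2/2})$. Integrating against the Gaussian density gives
$$Eh(W)\le\varrho\,(3+x^2/2)\,\bar\Phi(x).$$

Take $q=2+x^2$. Then $\bar\Phi(x)^{-1/q}\le C$, and (18) gives $\|\Gamma\|_q\le C(1+x)\varepsilon$. By Hölder's inequality and $h\le2$,
$$E[\Gamma h(W)]\le2^{1/q}\|\Gamma\|_q\,(Eh(W))^{1-1/q}\le C_1\varrho\,(1+x^3)\,\varepsilon\,\bar\Phi(x),$$
where $C_1$ is absolute and does not depend on $c_0$. With (19), this implies $\varrho\le1+C_1c_0\varrho$. Choosing $c_0\le1/(2C_1)$ gives $\varrho\le2$, and (4) follows for both signs. ∎

### D. Proof for Proposition 2

Pulling back the kernel of Lemma 1 through the $a$th map shows that each $W_a$ is $B$-regular with $B=C\varepsilon$. After appending the coordinates $-W_a$, it suffices to treat the sets $\{w\le x\}$ in $\mathbb R^{2d}$. Put $\ell=1+\ln(2d)$. We may assume that $\varepsilon\ell^{7/2}\ln n$ is below a small absolute constant, since (5) is trivial otherwise.

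Let $\xi_j=E_j\mathbf W-E_{j-1}\mathbf W$, $\Sigma_j=E_{j-1}\xi_j\xi_j^{\top}$ and $\bar\Sigma_j=E\Sigma_j$. Then $\sum_j\bar\Sigma_j$ is the covariance of $\mathbf W$. Writing $|\cdot|_\infty$ for the largest absolute entry, we have $|\xi_j|_\infty\le B$.

The entry $\Sigma_j^{ab}$ is one eighth of the difference between the quantities $v_j$ for $W_a+W_b$ and for $W_a-W_b$. Both statistics are $2B$-regular and have standard deviation at most 2. Apply (12) with $q=2\ell$, and bound the maximum over entries by the $q$th root of the sum of $q$th powers. This gives
$$\sum_jE|\Sigma_j-\bar\Sigma_j|_\infty\le C\varepsilon\sqrt\ell .\tag{20}$$
Since $|\bar\Sigma_j|_\infty\le1/n_j$ by (12), we also have
$$\sum_j\big(E|\Sigma_j|_\infty+|\bar\Sigma_j|_\infty\big)\le C\ln n.\tag{21}$$

Set $\eta=(\varepsilon\ell^{3/2}\ln n)^{1/4}$ and $\omega=\ell/\eta$. Our assumption ensures that $\eta\le1$ and $B\le1/\omega$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Define
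$$\Psi(w)=\chi\Big(\frac1{\eta\omega}\ln\sum_ae^{\omega(w_a-x_a)}\Big).$$
Then $\mathbf 1\{w\le x\}\le\Psi(w)\le\mathbf 1\{w\le x+2\eta\}$. For $k=2,3,4$,
$$\sum_{a_1,\dots,a_k}\ \sup_{|y|_\infty\le1/\omega}|\partial_{a_1}\cdots\partial_{a_k}\Psi(w+y)|\le C\eta^{-k}\ell^{k-1}.\tag{22}$$
Indeed, the weights $\pi_a\propto e^{\omega(w_a-x_a)}$ sum to one, satisfy $\partial_b\pi_a=\omega(\mathbf 1\{a=b\}\pi_a-\pi_a\pi_b)$, and change by at most a factor $e^2$ under these shifts. The chain rule then gives (22).

Let $u_j$ be the convolution of $\Psi$ with the centered Gaussian law of covariance $\sum_{k>j}\bar\Sigma_k$. It also satisfies (22). At $w=E_{j-1}\mathbf W$, Taylor's formula and the bound $E_{j-1}|\xi_j^a\xi_j^b\xi_j^c|\le B|\Sigma_j|_\infty$ give
$$E_{j-1}u_j(w+\xi_j)=u_j(w)+\tfrac12\langle\nabla^2u_j(w),\Sigma_j\rangle+O(\eta^{-3}\ell^2B|\Sigma_j|_\infty).$$
Expanding the heat semigroup in its time parameter gives
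$$u_{j-1}(w)=u_j(w)+\tfrac12\langle\nabla^2u_j(w),\bar\Sigma_j\rangle+O(\eta^{-4}\ell^3|\bar\Sigma_j|_\infty^2).$$
The last error is $O(\eta^{-3}\ell^2B|\bar\Sigma_j|_\infty)$, because $|\bar\Sigma_j|_\infty\le B^2\le B\eta/\ell$.

Subtract the two expansions, take expectations and sum over $j$. By (20)–(22),
$$|E\Psi(\mathbf W)-E\Psi(\mathcal N)|\le C\eta^{-2}\ell^{3/2}\varepsilon+C\eta^{-3}\ell^2\varepsilon\ln n\le C\eta\sqrt\ell .$$

Nazarov's inequality [20] states that a centered Gaussian vector in $\mathbb R^{2d}$ with unit variances satisfies
$$P(\mathcal N\le x+y)-P(\mathcal N\le x)\le y\big(\sqrt{2\ln(2d)}+2\big)$$
for every scalar $y>0$. Hence $P(\mathbf W\le x)\le P(\mathcal N\le x)+C\eta\sqrt\ell$. Using $x-2\eta$ in the definition of $\Psi$ gives the matching lower bound. Since $\eta\sqrt\ell=(\varepsilon\ell^{7/2}\ln n)^{1/4}$, this proves (5). ∎

### E. Proof for Proposition 3

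Let $G$ be as in (2), and let $g(z,w)$ be $E[G\mid Z_1=z,Z_2=w]$ centered in each argument. Orthogonality of the Hoeffding decomposition gives
$$\operatorname{Var}G\ge\binom n2Eg(Z_1,Z_2)^2.\tag{23}$$
We bound the right side below on many disjoint sets.

*One pair of cells.* Identify the two codebooks, and split the symbols into sets $I_1,I_2$ of size at least $p/3$. Let $c$ be a prefix cell of level $l\le2M-2$ with distinct children $c',c''$, and put $u=n\theta(c)/p$. For $b=1,2$, let $J_b$ be the event that coordinates $l+2$ and $2M$ both lie in $I_b$. Define the signed measures
$$\mu_b=\theta(\cdot\mid c'\cap J_b)-\theta(\cdot\mid c''\cap J_b).$$
Each conditioning event has probability at least $\gamma^3u/(9n)$. Hence $\sum_z\mu_b(z)^2/\theta(z)\le18n/(\gamma^3u)$.

Let $Q=\sum_{z,w}\mu_1(z)\mu_2(w)g(z,w)$. Both measures have total mass zero, so $g$ may be replaced here by $EH_\rho$, where $\rho=\alpha+\sum_{k\ge3}e_{Z_k}$. By (10), $Q$ is then a signed sum of the terms $\mu_1(e)\mu_2(e)E\varphi_2(\rho(e))$ over cells $e$.

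Prefix cells of level at most $l$ have $\mu_b(e)=0$. Output cells, and prefix cells of level at least $l+2$, miss $J_1$ or $J_2$. Only $c'$ and $c''$ remain, and they contribute with the same sign. By (9) and Jensen's inequality,
$$|Q|\ge\frac2{1+\nu(c'\cup c'')}.$$
If $\nu(c'\cup c'')\le18u$, the Cauchy–Schwarz inequality therefore gives
$$n^2E\big[g(Z_1,Z_2)^2;\ Z_1,Z_2\in c'\cup c''\big]\ge\Big(\frac{\gamma^3u}{9(1+18u)}\Big)^2.\tag{24}$$

*Counting pairs.* Every conditional symbol probability is at most $1-\gamma/2$. So cells of level $2M-2$ have mass at most $e^{-\gamma(M-1)}$. Put
$$\zeta=\min\{1,\max(p^2/n,\ e^{-\gamma(M-1)})\},$$
and consider the maximal prefix cells with $\theta(c)\le\zeta$. They partition $\Omega$ and have level at most $2M-2$.

Each of them has $u\ge\gamma\min(1,n/p)$. Indeed, if $\zeta=1$, then $c=\Omega$ and $u=n/p$. Otherwise the parent of $c$ has mass above $p^2/n$, so $u\ge\gamma$.

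Those cells of the partition with $t(c)\le2\theta(c)$ carry at least half of the $\theta$-mass, so there are at least $1/(2\zeta)$ of them. Since $\lambda\le1/2$, each has $\nu(c)\le3pu$. Form $\lfloor p/2\rfloor\ge p/3$ disjoint pairs of its children. At least half of these pairs have $\nu(c'\cup c'')\le18u$.

Thus (24) applies to at least $p/(12\zeta)$ disjoint sets, and (23) gives
$$\operatorname{Var}G\ge c_0\gamma^8\min(1,n/p)^2\,\frac p\zeta .$$
Finally, $p/\zeta=\min\{\max(p,n/p),\,pe^{\gamma(M-1)}\}\ge p$ and $(ns)^2\ge\frac14\operatorname{Var}G$. This proves (6). ∎

### F. Proof for Proposition 4

Let $\mathcal D_l$ and $\mathcal D_Y$ be the Kullback–Leibler divergences of $\hat\theta^\lambda$ from $\theta^\lambda$ on $\Pi_l$ and $\Pi_Y$. By (1),
$$\widehat{DI}^\lambda-DI(\theta^\lambda)=\frac{1-\lambda}n\sum_i\big(\iota(Z_i)-E\iota(Z)\big)+\sum_{l=1}^{2M}(-1)^l\mathcal D_l-\mathcal D_Y .$$
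The first term has mean zero and variance $\tau^2/n$. By data processing, $\mathcal D_l$ is nondecreasing in $l$, and both the alternating sum and $\mathcal D_Y$ lie in $[0,\mathcal D_{2M}]$. It therefore suffices to show that $\|\mathcal D_{2M}\|_2\le CK/\bar n$.

The quantity $\bar n\mathcal D_{2M}$ is a sum of $K$ nonnegative terms $x\ln(x/y)-x+y$, with $x=N(z)+\alpha(z)$ and $y=\nu(z)=Ex$. If $y\ge1$, the term is at most $(x-y)^2/y$, whose $L^2$ norm is at most 2. If $y<1$, it is at most $x^2+x\ln(1/y)+1$. This has bounded $L^2$ norm because $Ex^2\le2y$ and $Ex^4\le C$. Minkowski's inequality completes the proof. ∎
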